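# The Complexity of Calibrated Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

A *learning to defer* (L2D) system chooses between a classifier and $J$ experts, and reports how likely its choice is to be right. Verma and Nalisnick (2022) reduced L2D to binary problems through an output code, and evaluated calibration on the resulting binary predictors. We determine how long a code must be before calibration of its binary problems guarantees calibration of the system. For a fixed number of classes and a fixed small error, the answer is $\exp(\Theta(\sqrt J))$. For one expert, $K$ classes and error $1/K$, it is $\exp(\tilde\Theta(\sqrt K))$. Shorter codes can fail completely: every binary problem is exactly calibrated and every expert is 99% accurate, yet the system is right at most 2% of the time. We then study the problem, left open in that work, of fitting a calibration map for L2D. Calibrating for all deferral costs at once, while preserving accuracy, is polynomially equivalent to agnostically learning conjunctions. It therefore needs only polynomially many samples and $\exp(\tilde O(J^{1/3}))$ time, but cannot be done in polynomial time unless DNF formulas are efficiently learnable.

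## 1. Introduction

Predictive models increasingly share consequential decisions with people. In *learning to defer* (Madras et al., 2018; Mozannar & Sontag, 2020), a model estimates its own chance of being correct and that of each expert, and gives the case to the most promising party. A hospital using such a system needs to rely on these estimates. If scans are sent to a radiologist with a stated success rate of 90%, about 90% of *those scans* should be read correctly. This should remain true when another radiologist is absent or consultations become more expensive.

Verma and Nalisnick (2022) initiated the study of calibration in L2D. They used an error correcting output code to split the problem into one-vs-all (OvA) binary problems, proved the resulting loss consistent, and found its estimate of expert correctness to be well calibrated. Their work raises two questions.

First, does calibration pass through a reduction to binary problems, as consistency does? A trained model rarely equals the true conditional probability, so we need to know what follows from calibration of the binary predictors alone.

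Second, is there a general way to fit a post-hoc calibration map for L2D? They note that they know of none.

We answer both questions. For the first, we prove matching bounds on the length of the code. Consistency needs only $K+J$ binary problems, whereas calibration needs $\exp(\Theta(\sqrt J))$. The lower bound holds for every code and every nearly optimal decoding rule. If the set of available experts may change, it also holds for every fixed list of evaluation statistics. For the second question, we give reductions in both directions between fitting a calibration map and agnostically learning conjunctions. One consequence is that an adaptive procedure can calibrate a system in less time than it takes to write down any sufficient code.

## 2. Background: Multiclass Learning to Defer

**Data.** An example has features $x$, a label $y\in[K]$ with $K\ge2$, and expert predictions $m_1,\dots,m_J$. There are $d=K+J$ actions: predict a label, or defer to an expert. We record which actions are correct in
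$$Z=\big(\mathbb I[y=1],\dots,\mathbb I[y=K],\ \mathbb I[m_1=y],\dots,\mathbb I[m_J=y]\big).$$
The possible values of $Z$ are the vertices of $\mathcal D=\Delta_K\times[0,1]^J$, where $\Delta_K$ is the probability simplex.

**Models.** A model outputs a forecast $P=P(x)\in\mathcal D$ of $Z$. A *system* is a joint law of $(P,Z)$, and its residual is $R=Z-P$. We index actions by $a$ and experts by $j$.

**Deferral.** A fee vector $\lambda\in\{0\}^K\times[0,1]^J$ gives the cost of each action. A fee of one models an unavailable expert. A *decoder* maps $(P,\lambda)$, using independent randomness if desired, to an action $A$ and a reported confidence $C\in[0,1]$. It is *$\varepsilon$-optimal* if, for every forecast $p$ and every $\lambda$,
$$\mathbb E[p_A-\lambda_A]\ge\max_a(p_a-\lambda_a)-\varepsilon.$$
This says that it nearly attains the Bayes risk when given the true probabilities. The usual *argmax decoder* takes the first maximizer $A_\lambda(P)$ of $P_a-\lambda_a$ and reports $C=P_A$.

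**Calibration.** We measure the expected calibration error of the action taken:
$$\mathrm{ECE}_\lambda=\mathbb E\,\big|\,\mathbb P(Z_A=1\mid A,C)-C\,\big|. \tag{1}$$
This is the top-label error of Gupta and Ramdas (2022), applied to the $d$ actions. It is at least $|\mathbb EZ_A-\mathbb EC|$, the gap between actual and claimed accuracy.

**Output Codes.** A *column* is a pair of affine functions with $0\le\alpha\le\beta\le1$ on $\mathcal D$. It labels an example positive with probability $\alpha(Z)$, labels it negative with probability $\beta(Z)-\alpha(Z)$, and otherwise omits it. The model's forecast for this binary problem is $\Gamma=\alpha(P)/\beta(P)$, with $0/0=0$. The column is *calibrated* if
$$\mathbb E[\alpha(Z)-\Gamma\beta(Z)\mid\Gamma]=\mathbb E[\langle\nabla\alpha-\Gamma\nabla\beta,R\rangle\mid\Gamma]=0. \tag{2}$$
A *code* of length $N$ is a list of $N$ columns. This covers every $\{-1,0,+1\}$ coding matrix on the labels (Allwein et al., 2000), as well as randomized and cost-weighted columns involving the experts. The OvA code has $\alpha(z)=z_a$ and $\beta=1$ for each action $a$.

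## 3. Problem with One-vs-All Calibration

Calibration of one output averages over all cases on which that output takes a given value. Deferral selects among those cases using the other outputs. The following construction, which we use throughout, exploits the difference.

**Planted Systems.** Fix an integer $L\ge4$. Divide the first $M\le J$ experts into groups $G_1,\dots,G_L$, and let $\mu_1,\dots,\mu_L$ be probability measures on $[0,1]^M$. Draw a hidden index $l$ uniformly from $[L]$, then draw $u\sim\mu_l$. Set $u_j=0$ for $j>M$. Give every label the forecast $1/K$, and put
$$P_j=1-\frac{2-u_j}{L},\qquad r_{l,j}=\frac{L-2}{L-1}\Big(\frac1L-\mathbb I[j\in G_l]\Big)\mathbb I[j\le M]. \tag{3}$$
The label coordinates of $r_l$ are zero. Then $P+r_l\in\mathcal D$. Given $(u,l)$, draw $Z$ with this mean, taking the label and the experts' correctness indicators to be independent.

An expert $j\in G_l$ is correct with probability $u_j/L\le1/L$. On the other hand, $\sum_lr_l=0$, so
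$$\mathbb E[R\mid f(u)]=0\quad\text{whenever } f(u)\text{ has the same law under every }\mu_l. \tag{4}$$
In particular, each expert has overall accuracy $\mathbb EP_j\ge1-2/L$.

**Proposition 3.1.** *For $J\ge4$, there is a system in which every OvA column is calibrated and every expert has accuracy at least $1-2/J$, but the argmax decoder at zero fees has accuracy at most $2/J$.*

*Proof.* Take $L=M=J$ and singleton groups. Let $u_j=\theta+\mathbb I[j=l]/J \bmod 1$, with $\theta$ uniform on $[0,1]$. Each $u_j$ is uniform whatever $l$ is, so Equation 4 gives calibration. With probability $1-1/J$ the decoder selects expert $l$, who is then correct with probability at most $1/J$. ∎

One might hope to repair this by adding one-vs-one columns, using a random code, or smoothing the argmax. We next determine what any such repair requires.

## 4. Certifying and Fitting a Calibrated L2D System

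### 4.1 The Length of a Sufficient Code

Say that a code *$\varepsilon$-certifies* if some $\varepsilon$-optimal decoder has $\mathrm{ECE}_\lambda\le\varepsilon$ for every $\lambda$ and every system in which all the columns are calibrated. Let $N(K,J,\varepsilon)$ be the least length of such a code.

**Theorem 4.1.** *There are absolute constants $c_1,c_2,n_0>0$ with the following property. If $0<\varepsilon\le1/6400$ and $n=J+\min\{K,\lfloor1/\varepsilon\rfloor\}\ge n_0$, then*
$$c_1\sqrt n\ \le\ \log N(K,J,\varepsilon)\ \le\ c_2\sqrt n\,\log\frac1\varepsilon\,\log\frac K\varepsilon .$$
*The lower bound holds even if we only require $|\mathbb EZ_A-\mathbb EC|\le\varepsilon$ at zero fees.*

For fixed $K$ and $\varepsilon$, this gives $N=\exp(\Theta(\sqrt J))$. With one expert and $\varepsilon=1/K$, it gives $N=\exp(\tilde\Theta(\sqrt K))$.

For shorter codes the failure can be nearly total, and it extends beyond output codes.

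**Theorem 4.2.** *For each integer $L\ge4$ there are $c,J_0>0$ such that the following hold whenever $J\ge J_0$, $N\le e^{c\sqrt J}$ and $\varepsilon\le1/(100L^2)$.*

*(a) For every code of length $N$, there is a system in which all columns are calibrated and all experts have accuracy at least $1-2/L$, but every $\varepsilon$-optimal decoder has accuracy at most $4/L$ at zero fees.*

*(b) For any bounded measurable statistics $T_1(P,Z),\dots,T_N(P,Z)$, there are two systems with the same law of $P$ and the same value of every $\mathbb ET_i$. The first satisfies $\mathbb E[Z\mid P]=P$. For some fee vector with entries in $\{0,1\}$, every $\varepsilon$-optimal decoder has accuracy at least $1-3/L$ in the first system and at most $4/L$ in the second.*

Taking $L=200$ gives the figures in the abstract. Part (b) covers Brier scores, accuracies at preselected fees, and the bins of any fixed reliability diagrams, including top-label diagrams. Its exponent is also tight. Appendix B gives a list of statistics, of the size in Theorem 4.1, whose approximate vanishing guarantees calibration at all fees.

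### 4.2 Post-Hoc Calibration Maps

For one known fee vector, we can freeze the decisions and recalibrate their confidences by binning (Gupta & Ramdas, 2022). We seek one corrected forecast that can be used at every fee vector.

Let $1/\varepsilon$ be a multiple of four. The *recalibration problem* provides independent samples of $(F,Z)$, where $F\in\mathcal D$ is an existing forecast whose entries are multiples of $\varepsilon$. The task is to output, with probability at least $2/3$, a map $g$ into $\mathcal D$ such that $P=g(F)$ satisfies, for every $\lambda$,
$$\mathrm{ECE}_\lambda\le4\varepsilon,\qquad \mathbb E\big[(Z-\lambda)_{A_\lambda(P)}\big]\ge\mathbb E\big[(Z-\lambda)_{A_\lambda(F)}\big]-4\varepsilon. \tag{5}$$
Here the decoder is the ordinary argmax. The second condition prevents us from obtaining calibration by discarding the forecast.

An *agnostic learner for conjunctions* receives samples from an arbitrary distribution on $\{0,1\}^M\times\{0,1\}$. With probability at least $2/3$, it returns a classifier whose error is within $\eta$ of that of the best conjunction of literals. In both problems, running time includes the time to evaluate the output.

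**Theorem 4.3.** *Recalibration and agnostic learning of conjunctions are polynomially equivalent.*

*(a) Recalibration can be solved with $\mathrm{poly}(d,1/\varepsilon)$ calls to an agnostic learner with $M=O(J/\varepsilon)$ and $\eta=\varepsilon^2/(8d)$, with polynomial overhead.*

*(b) One call to a recalibration procedure with $K=2$ and $J=2M+1$ agnostically learns conjunctions on $M$ variables with $\eta=64\varepsilon$. Only fees in $\{0,1\}$ are needed.*

**Corollary 4.4.** *Recalibration has polynomial sample complexity. For fixed $J$, it can be solved in time $\mathrm{poly}(K,1/\varepsilon)$. For fixed $K$ and $\varepsilon$, it can be solved in time $\exp(\tilde O(J^{1/3}))$. If it can be solved in time $\mathrm{poly}(J,1/\varepsilon)$ for $K=2$, then DNF formulas are PAC learnable in polynomial time.*

The sample bound and the subexponential time bound come from different learners.

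### 4.3 Theoretical Analysis

We outline the arguments here. Complete proofs are in Appendices B and C.

For the upper bound, we perturb the scores slightly before taking the argmax. The selection probabilities are then integrals of derivatives of a smoothed NOR function. We approximate these derivatives by a trigonometric sum with few frequencies. Three columns control each coordinate of the residual at each frequency.

For the lower bound, we need measures $\mu_l$ that no column can distinguish, although the best-looking expert usually belongs to $G_l$. The difficulty is that each column imposes infinitely many constraints, one for each value of its forecast. We replace translations of a smooth density by Taylor polynomials in the derivative operator. Each column then imposes only polynomially many linear constraints, and a pattern matrix argument satisfies them all exactly.

For Theorem 4.3, observe that selecting an action at a given confidence is a conjunction of threshold conditions. Conversely, a conjunction can be encoded as the event that every available expert is wrong.

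## 5. Related Work

Calibration in L2D was introduced by Verma and Nalisnick (2022) and extended to several experts by Verma et al. (2023). Cao et al. (2023) and Montreuil et al. (2026) give further consistent losses with valid probability estimates. Their guarantees concern population minimizers or small surrogate excess risk. Peng et al. (2025) show that combining calibrated agents can do worse than the least accurate of them, the phenomenon behind Proposition 3.1. Nalisnick et al. (2026) study calibration in human-AI teams. Our question is how many calibration conditions suffice to exclude such failures.

In multiclass prediction, Zhao et al. (2021) introduced decision calibration. Gopalan et al. (2024) proved that auditing it is as hard as agnostically learning halfspaces, and gave algorithms for smoothly calibrating binary subproblems. Theorem 4.3(b) applies to *producing* a calibrated forecast by any method, for the much smaller family of deferral decisions. Its last step uses the observation of Casacuberta et al. (2025) that calibration together with multiaccuracy yields agnostic learning. Part (a) uses the patching method of Hébert-Johnson et al. (2018) and the loss comparison of Gopalan et al. (2023).

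The square root comes from the approximate degree of OR (Nisan & Szegedy, 1994). Lemma C.1 combines the dual form of that bound (Bogdanov et al., 2016) with Sherstov's (2011) pattern matrix method. It is close to the approximate rank bound of Klivans and Sherstov (2010). Lower bounds for codes are also related, by duality, to approximation by shallow networks. Safran et al. (2023) prove network lower bounds for the maximum at inverse polynomial accuracy and with bounded weights. We need constant error and arbitrary functions of each column. Our upper bound uses a polynomial of the kind studied by Borwein et al. (1999) and the sampling argument of Maurey and Barron (Barron, 1993).

## 6. Conclusions

A short output code makes an L2D system consistent, but guaranteeing calibration takes $\exp(\Theta(\sqrt J))$ columns. Adaptive recalibration is faster, and its complexity is tied to that of agnostically learning conjunctions. These are worst-case results, compatible with good empirical behavior of OvA models. The logarithmic factors in Theorem 4.1 remain to be determined.

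## Appendix A. A Primer on the Results We Use

**(F1)** (Ehlich–Zeller and Rivlin–Cheney; see Nisan & Szegedy, 1994.) Suppose the values of a polynomial $q$ at $0,\dots,k$ lie in an interval of length 2, and $|q'|\ge\eta$ somewhere in $[0,k]$. Then $\deg q\ge\sqrt{\eta k/(\eta+2)}$.

**(F2)** (V. Markov's inequality.) If $\deg q\le D$ and $|q|\le1$ on $[0,n]$, then $|q^{(r)}|\le(2D^2/n)^r/r!$ on $[0,n]$.

**(F3)** (Diakonikolas et al., 2025.) Disjunctions, and hence conjunctions, on $M$ variables are agnostically learnable in time $\exp(\tilde O(M^{1/3}\log(1/\eta)))$.

**(F4)** (Kearns et al., 1994.) If conjunctions are agnostically learnable in time $\mathrm{poly}(M,1/\eta)$, then DNF formulas are PAC learnable in polynomial time.

## Appendix B. An Output Code for Calibrated L2D

We prove the upper bound in Theorem 4.1. Put $\tau=\varepsilon/10$. In this appendix we redefine $n=J+\min\{K,\lfloor1/\tau\rfloor\}$, which changes it by at most a constant factor.

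**Step 1: The decoder.** Let $\xi_1,\dots,\xi_d$ be independent, each a sum of three independent uniform variables on $[0,\tau/3]$. Let $\Phi$ be their distribution function. Define scores $S_a=P_a-\lambda_a-\xi_a$.

If $\max_aS_a>\tau$, choose the maximizer $A$ and report $C=P_A-\xi_A$. Otherwise, choose a uniformly random label and report zero.

The second case can occur only when $1/K\le\max_a(P_a-\lambda_a)\le2\tau$. Hence the decoder is $2\tau$-optimal, and the second case contributes at most $2\tau$ to
$$\mathrm{ECE}_\lambda=\sup_{|\varphi|\le1}\mathbb E[\varphi(A,C)(Z_A-C)].$$

Let $\Psi(u)=\prod_a(1-\Phi(u_a))$. For $t\in(\tau,1]$, put $u^t=P-\lambda-t\mathbf 1\in[-2,1]^d$. Given $P$, the density of the event that action $a$ wins with score $t$ is $-\partial_a\Psi(u^t)$. On that event, $C=t+\lambda_a$ and $Z_a-C=R_a+\xi_a$. Therefore
$$\mathrm{ECE}_\lambda\le3\tau+\sum_a\int_\tau^1\big|\mathbb E[R_a\,\partial_a\Psi(u^t)]\big|\,dt. \tag{6}$$

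**Step 2: A polynomial approximation.** Let $k=\lceil2\sqrt n\rceil$. The identity
$$q_0(n\sin^2\theta)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^2$$
defines a polynomial of degree $k-1$. It satisfies $q_0(0)=1$, $0\le q_0\le1$ on $[0,n]$, and $q_0(i)\le1/(4i)$ for $1\le i\le n$. Put $\ell=\lceil\log_2(1/\tau)\rceil$ and $q=q_0^\ell$. Then $\deg q\le D:=2\ell\sqrt n$ and $\sum_{i=1}^nq(i)\le\tau$.

Let $c_r$ be the $r$th forward difference of $q$ at zero, and define
$$H(u)=\sum_{\substack{T\subseteq[d]\\|T|\le\min\{D,n\}}}c_{|T|}\prod_{a\in T}\Phi(u_a).$$

Fix $P$. At most $n$ actions can have a score above $\tau$, namely the experts and the labels with forecast above $\tau$. Let $I_a(t)$ count the actions other than $a$ with score above $t$. Since $\Phi(u^t_b)=\mathbb P(S_b>t)$, Newton's formula $q(i)=\sum_rc_r\binom ir$ gives
$$\partial_aH(u^t)=\Phi'(u^t_a)\,\mathbb E\big[q(I_a(t)+1)-q(I_a(t))\big].$$
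The truncation at $n$ has no effect, because $I_a(t)+1\le n$ whenever $\Phi'(u_a^t)\ne0$.

The same formula holds for $\Psi$ with $\mathbb I[i=0]$ in place of $q(i)$. Write $e(i)=q(i)-\mathbb I[i=0]$. The factor $\Phi'(u_a^t)$ is the density of $S_a$ at $t$, and the ranks $I_a(S_a)$ are almost surely distinct. Thus
$$\int_\tau^1\|\nabla H(u^t)-\nabla\Psi(u^t)\|_1\,dt\le\mathbb E\sum_{a:S_a>\tau}\big|e(I_a(S_a)+1)-e(I_a(S_a))\big|\le2\sum_{i=1}^nq(i)\le2\tau. \tag{7}$$

**Step 3: Few frequencies.** On $[-2,1]$, $\Phi$ equals the convolution of the law of $\xi_1$ with the 4-periodic indicator of $[0,1]$. This function has a Fourier series $\sum_{s\in\mathbb Z}b_se^{\mathrm i\pi su/2}$ with $|b_0|\le1$ and $|b_s|\le64\tau^{-3}s^{-4}$ for $s\ne0$. Hence $\sum_s(1+|s|)^2|b_s|\le\Lambda$ for some $1\le\Lambda=O(\tau^{-3})$.

Expanding the products gives $H(u)=\sum_{w\in\mathbb Z^d}h_we^{\mathrm i\pi\langle w,u\rangle/2}$ on $[-2,1]^d$. For $r\le n$, (F2) gives $|c_r|\le(2D^2/n)^r/r!$. Since $\|w\|_1\le\prod_a(1+|w_a|)$,
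$$\sum_w|h_w|\,\|w\|_1^2\le\sum_{r\le D}\Big(\frac{d\Lambda}n\Big)^r\frac{(2D^2)^r}{(r!)^2}\le\Big(\frac{17d\Lambda}n\Big)^D=:B.$$
The last step uses $\sum_rx^{2r}/(r!)^2\le e^{2x}$ and $e^{2\sqrt2}<17$. As $1\le d/n\le K$, we have $\log B=O(\sqrt n\log(1/\varepsilon)\log(K/\varepsilon))$.

Sample $w$ with probability proportional to $|h_w|\|w\|_1^2$. Divide the real part of its term in $\nabla H$ by that probability. This is an unbiased estimate of $\nabla H$. Each of its coordinates is a sinusoid of amplitude at most $2B$, and is $3B$-Lipschitz for the sup norm.

Average $N_0=O(d^3B^2\tau^{-2}\log(dB/\tau))$ independent estimates. By Hoeffding's inequality, with positive probability every coordinate is accurate to $\tau/(2d)$ on a grid of mesh $\tau/(12dB)$. We obtain a vector field $\widehat H$ with
$$\sup_{u\in[-2,1]^d}\|\widehat H(u)-\nabla H(u)\|_1\le\tau. \tag{8}$$

Let $\Omega$ be the set of sampled frequencies $\pi w/2$. The shift by $\lambda+t\mathbf 1$ changes only the phases of the sinusoids. Since $|R_a|\le1$, Equations 6–8 give, for every system and every $\lambda$,
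$$\mathrm{ECE}_\lambda\le6\tau+2dB\max_{a,\ \omega\in\Omega}\big|\mathbb E[R_ae^{\mathrm i\langle\omega,P\rangle}]\big|. \tag{9}$$
The real and imaginary parts on the right are the statistics mentioned after Theorem 4.2.

**Step 4: Three columns for each statistic.** Let $f_1,f_2$ be affine with $f_2>0$ on $\mathcal D$. For small $c>0$, the functions $\beta=f_2/\max f_2$ and $\alpha=(\beta+cf_1)/2$ form a column. Put $Q=f_1(P)/f_2(P)$. If this column is calibrated, then
$$\mathbb E\big[(f_1(Z)-Qf_2(Z))\varphi(Q)\big]=0$$
for every continuous $\varphi$.

Fix $a$ and $\omega$, and let $\gamma>0$. Use the three pairs
$$(f_1,f_2)=(\langle\omega,z\rangle,\,1),\qquad(\langle\omega,z\rangle+\gamma z_a,\,1),\qquad(\langle\omega,z\rangle,\,1+\gamma z_a).$$
Write $U=\langle\omega,P\rangle$, $Y=\langle\omega,R\rangle$ and $U_\gamma=U/(1+\gamma P_a)$. If the three columns are calibrated, then for all smooth $\varphi,\chi$,
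$$\mathbb E[Y\varphi(U)]=0,\qquad\mathbb E[(Y+\gamma R_a)\varphi(U+\gamma P_a)]=0,\qquad\mathbb E[(Y-\gamma U_\gamma R_a)\chi(U_\gamma)]=0.$$
Expand the last two identities in $\gamma$. Their constant terms vanish by the first identity, leaving
$$\mathbb E[R_a\varphi(U)+YP_a\varphi'(U)]=O(\gamma),\qquad\mathbb E[R_aU\chi(U)+YP_aU\chi'(U)]=O(\gamma).$$

Take $\chi(u)=e^{\mathrm iu}$ and $\varphi(u)=(u+\mathrm i)e^{\mathrm iu}$, so that $\varphi'(u)=u\chi'(u)$. Subtracting gives $\mathbb E[R_ae^{\mathrm iU}]=O(\gamma)$. All variables are bounded in terms of $\omega$, so the implied constant does not depend on the system.

Choose $\gamma$ so small that the last term of Equation 9 is at most $\tau$. The resulting code has at most $3dN_0$ columns and guarantees $\mathrm{ECE}_\lambda\le7\tau\le\varepsilon$. Since $d\le nK$, its length satisfies the stated bound. ∎

## Appendix C. Proofs

### C.1 Indistinguishable Measures

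Fix $L\ge4$ and let $M=4Lk$. Divide $[M]$ into $L$ groups, each made of $k$ blocks of four coordinates. Let $\mathcal S\subset\{0,1\}^M$ consist of the strings in which every block has the form $(b,1-b,b',1-b')$. Norms, densities and inner products on $\mathcal S$ refer to its uniform probability measure. Put $\Delta=\sqrt{k/3}/L$.

**Lemma C.1.** *For every linear space $\mathcal V$ of real functions on $\mathcal S$, there are a nonzero $v\in\{0,1\}^M$, probability densities $\rho_1,\dots,\rho_L$, and real functions $\nu_1,\dots,\nu_L$ such that:*

1. *For each $f\in\mathcal V$, the value $\langle\nu_l,f\rangle$ does not depend on $l$.*
2. *$\|\nu_l-\rho_l\|_1\le2\sqrt{L\,2^{-\Delta}\dim\mathcal V}$.*
3. *For $s\sim\rho_l$, with probability at least $1-1/L$, the set $\{j:s_j=v_j=1\}$ is nonempty and contained in $G_l$.*

*Proof.* Put $\eta=L^{-2}$. No polynomial of degree below $\Delta$ approximates $\mathbb I[b=0]$ on $\{0,1\}^k$ with uniform error below $(1-\eta)/2$. Otherwise, symmetrization would give a univariate polynomial with values in $[-1/2,3/2]$ at $0,\dots,k$ and with $q(0)-q(1)>\eta$, contradicting (F1).

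By linear programming duality, there is a function $\psi$ orthogonal to these polynomials with $\sum_b|\psi(b)|=1$ and $\psi(0)\ge(1-\eta)/2$. The probability distributions $2\psi_+$ and $2\psi_-$ agree on all polynomials of degree below $\Delta$. The first gives the zero string mass at least $1-\eta$, and the second gives it no mass.

Let $\pi_l$ be the product distribution on $\{0,1\}^{Lk}$ that uses $2\psi_-$ in group $l$ and $2\psi_+$ in the other groups. Monomials factor over groups, so all the $\pi_l$ agree in degrees below $\Delta$.

Choose $v$ by selecting one coordinate uniformly from each block, independently. Let $s|_v$ be the selected bits, and set $\rho_l(s)=2^{Lk}\pi_l(s|_v)$. For uniform $s$, the string $s|_v$ is uniform. Thus $\rho_l$ is a density under which $s|_v\sim\pi_l$. This proves (3) for every $v$.

Next, expand
$$\rho_l-\rho_1=\sum_{|T|\ge\Delta}a_T\chi_T(s|_v),\qquad|a_T|\le2,$$
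where $T$ ranges over sets of blocks and $\chi_T$ is the parity character. In each block, $v$ selects one of the two free bits and an independent sign. Averaging over the signs removes the cross terms in $\langle f,\rho_l-\rho_1\rangle^2$. A given character of the free bits arises from at most one $T$, and then with probability $2^{-|T|}$. Parseval's identity gives
$$\mathbb E_v\langle f,\rho_l-\rho_1\rangle^2\le4\cdot2^{-\Delta}\|f\|_2^2.$$

Let $e_l$ be the orthogonal projection of $\rho_l-\rho_1$ onto $\mathcal V$. Summing over an orthonormal basis and over $l$, we find a $v$ with $\sum_l\|e_l\|_2^2\le4L2^{-\Delta}\dim\mathcal V$. Then $\nu_l=\rho_l-e_l$ satisfies (1) and (2). ∎

**Restoring Positivity.** Suppose signed measures $\nu_1,\dots,\nu_L$ agree on a class of functions containing the constants. Suppose each $\nu_l$ is within $\delta<1$ of a probability measure $\rho_l$ in variation norm. Each negative part has mass at most $\delta$. Add the sum of all $L$ negative parts to every $\nu_l$, and divide by the common total mass. The resulting probability measures still agree on the class, and each is within $2(L+1)\delta$ of its $\rho_l$.

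**Lemma C.2.** *For each $L\ge4$ there is $c>0$ such that the following holds for all large $M=4Lk$. Given $N\le e^{c\sqrt M}$ linear maps $W_i:\mathbb R^M\to\mathbb R^2$, there are probability measures $\mu_1,\dots,\mu_L$ on $[0,1]^M$ with the same image under each $W_i$, such that*
$$\mu_l\Big\{u:\max_{j\in G_l}u_j\ge\max_{j\notin G_l}u_j+\frac1{100}\Big\}\ge1-\frac2L. \tag{10}$$

*Proof.* Let $\kappa$ be the density of a sum of $2M$ independent uniform variables on $[-\frac1{8M},\frac1{8M}]$. It is supported on $[-\frac14,\frac14]$. The derivative of each uniform density is a measure of variation norm $8M$, so $\|\kappa^{(M)}\|_1\le(8M)^M$.

Put $\sigma=1/50$, and define
$$Q(t)=\sum_{r<M}\frac{(-\sigma t)^r}{r!},\qquad\kappa_0=\kappa,\qquad\kappa_1=Q(\partial)\kappa.$$
Taylor's theorem gives
$$\|\kappa_1-\kappa(\cdot-\sigma)\|_1\le\frac{(8M\sigma)^M}{M!}\le(8e\sigma)^M\le2^{-M}.$$
For $s\in\mathcal S$, let $\kappa_s(u)=\prod_j\kappa_{s_j}(u_j)$. This signed density is within $(1+2^{-M})^M-1=o(1)$ in $L^1$ of the law of $\sigma s+\zeta$, where $\zeta$ has independent coordinates with density $\kappa$.

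For $\theta\in\mathbb R^2$, the Fourier transform of $\kappa_s$ at $\omega=W_i^\top\theta$ is
$$\prod_j\widehat\kappa(\omega_j)\cdot\prod_{j:s_j=1}Q(\mathrm i\omega_j). \tag{11}$$
The first factor does not depend on $s$. The second is a polynomial in $\theta$ of degree below $M^2$, so it has at most $M^4$ coefficients. Regard these coefficients as functions of $s$. Let $\mathcal V$ be spanned by their real and imaginary parts, over all $i$, together with the constants. Then $\dim\mathcal V\le2NM^4+1$.

Apply Lemma C.1. Since $\Delta=\sqrt{M/(12L^3)}$, the error in (2) is $o(1)$ when $c$ is small enough. Define
$$\widetilde\nu_l(u)=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\nu_l(s)\,\kappa_s\big(u-\tfrac12\mathbf 1-\sigma v\big).$$
These signed densities are supported in $[0,1]^M$. By (1) and Equation 11, their images under each $W_i$ have equal Fourier transforms, and so are equal. Moreover, $\widetilde\nu_l$ is within $o(1)$ of the law of
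$$u=\tfrac12\mathbf 1+\sigma(s+v)+\zeta,\qquad s\sim\rho_l.$$

Hoeffding's inequality gives $\mathbb P(\|\zeta\|_\infty>\sigma/4)\le2Me^{-\sigma^2M}=o(1)$. On the event in (3), some coordinate of $s+v$ in $G_l$ equals 2, and all coordinates outside $G_l$ are at most 1. The gap in Equation 10 is then at least $\sigma/2=1/100$ whenever $\|\zeta\|_\infty\le\sigma/4$. Restoring positivity yields measures $\mu_l$ with failure probability $1/L+o(1)\le2/L$. ∎

### C.2 Proof of Theorem 4.2

Let $M$ be the largest multiple of $4L$ not exceeding $J$.

**Part (a).** With $P$ as in Equation 3, the pair $(\alpha(P),\beta(P))$ of each column is an affine function of $u$. Apply Lemma C.2 to the linear parts and form the planted system. Equation 4 gives $\mathbb E[R\mid\alpha(P),\beta(P)]=0$, so every column satisfies Equation 2.

On the event in Equation 10, every action outside $G_l$ has a forecast at least $1/(100L)$ below the maximum. This includes the labels, because $1/K\le1-2/L$. At each such forecast, an $\varepsilon$-optimal decoder leaves $G_l$ with probability at most $100L\varepsilon\le1/L$. Experts in $G_l$ are correct with probability at most $1/L$. The accuracy is therefore at most $2/L+1/L+1/L$.

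**Part (b).** Use Equation 3 with $u=s\in\mathcal S$. Let $\mathcal V$ be spanned by the constants and the $NL$ functions
$$t_{i,l}(s)=\mathbb E[T_i(P,Z)\mid u=s,\ l].$$
Apply Lemma C.1 and restore positivity. For small $c$ and large $J$, we obtain probability measures $\mu_l$ that agree on $\mathcal V$, and under which the event in (3) has probability at least $1-2/L$.

The second system is the planted system for these measures. The first uses the same rule for drawing $Z$ given $(u,l)$, but draws $u$ from $\bar\mu=L^{-1}\sum_l\mu_l$ independently of $l$. It has $\mathbb E[Z\mid P]=P$, because $\sum_lr_l=0$. The two systems have the same law of $P$. They have the same statistics because $\int t_{i,l}\,d\mu_l=\int t_{i,l}\,d\bar\mu$.

Give fee zero to the experts selected by $v$, and fee one to the rest. In the first system, the accuracy is $\mathbb EP_A\ge1-2/L-\varepsilon\ge1-3/L$. In the second, on the event in (3), the largest value of $P_a-\lambda_a$ is $1-1/L$, and every value outside $G_l$ is at most $1-2/L$. The calculation in part (a) bounds the accuracy by $4/L$. ∎

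### C.3 Proof of the Lower Bound in Theorem 4.1

Given any system, we can keep the law of $P$ and redraw $Z$ with mean $P$. The new system is calibrated on every column, has the same $\mathbb EC$, and has accuracy $\mathbb EP_A$. So if a code $\varepsilon$-certifies, every system calibrated on its columns must satisfy
$$|\mathbb ER_A|\le2\varepsilon\quad\text{at zero fees}. \tag{12}$$
At least one of the following cases holds. We take $L=8$ in both.

**Case 1: $J\ge n/2$.** For a code of length at most $e^{c\sqrt J}$, Theorem 4.2(a) gives a system with $\mathbb EZ_A\le1/2$ and $\mathbb EP_A\ge3/4-\varepsilon$. This contradicts Equation 12.

**Case 2: $\min\{K,\lfloor1/\varepsilon\rfloor\}\ge n/2$.** Let $M$ be the largest multiple of 32 not exceeding $\min\{K/3,1/(1600\varepsilon)\}$. For large $n_0$, we have $M=\Omega(n)$.

Give label $k\le M$ the forecast $(1+u_k)/(2M)$. For each such $k$, give two further labels the forecast $(1-u_k)/(4M)$. All remaining actions have forecast zero. This defines an affine map from $[0,1]^M$ into $\mathcal D$.

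For a code of length at most $e^{c\sqrt M}$, draw $l$ uniformly and draw $u$ from the measure $\mu_l$ of Lemma C.2. Draw $Z$ with mean $P+r_l$, where now
$$r_{l,k}=\frac{1/8-\mathbb I[k\in G_l]}{2M}\quad(k\le M)$$
and the other coordinates vanish. The coordinates of $r_l$ sum to zero and $P_k\ge1/(2M)$ for $k\le M$, so this mean lies in $\mathcal D$. Also $\sum_lr_l=0$, so every column is calibrated as before.

On the event in Equation 10, the forecast gap is at least $1/(200M)$. Hence $\mathbb P(A\notin G_l)\le1/4+200M\varepsilon\le3/8$, and
$$\mathbb ER_A\le\frac{1/8-5/8}{2M}=-\frac1{4M}\le-400\varepsilon.$$
This again contradicts Equation 12. ∎

### C.4 Proof of Theorem 4.3

For a binary classifier $h$ and a binary label $b$, we use the identity
$$\mathrm{err}(h)=\mathbb Eb-\mathbb E[h(2b-1)]. \tag{13}$$

**Part (a).** Maintain a function $Q$ of $F$ with values in $\mathcal D$, starting from $Q=F$. Let $P\in\mathcal D$ be a rounding of $Q$ to multiples of $\varepsilon$ with $\|P-Q\|_\infty\le\varepsilon$. Largest-remainder rounding keeps the label forecasts normalized.

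For each action $a$, form Boolean features as follows. Compare each expert's forecast, and the largest label forecast, with each grid value. Add a bit recording whether $a$ is the first label with the largest forecast. Do this for both $P$ and $F$, giving $O(J/\varepsilon)$ features. For every $\lambda$ and grid value $t$, the events
$$\{A_\lambda(P)=a,\ P_a=t\}\qquad\text{and}\qquad\{A_\lambda(F)=a,\ F_a=t\} \tag{14}$$
are conjunctions of literals in these features. Indeed, once $t$ is fixed, beating each competitor is a single threshold condition.

In each round, run the learner on fresh samples for every action $a$ and sign $\sigma\in\{\pm1\}$. Use a random label $b$ with conditional mean $(1+\sigma(Z_a-Q_a))/2$. By Equation 13, the learner returns $h$ with
$$\sigma\mathbb E[h(Z_a-Q_a)]\ge\max_c\sigma\mathbb E[c(Z_a-Q_a)]-\eta,$$
where $c$ ranges over conjunctions. Estimate the left side to within $\eta$. If some estimate is at least $2\eta$, replace $Q$ by the Euclidean projection of $Q+\sigma\eta h\,e_a$ onto $\mathcal D$, where $e_a$ is the coordinate vector. Otherwise stop and output $P$.

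At each update the true correlation is at least $\eta$. Since $Z\in\mathcal D$, the update lowers $\mathbb E\|Z-Q\|_2^2$ by at least $\eta^2$. There are thus at most $d/\eta^2$ updates. Logarithmically many repetitions with validation make all calls and estimates succeed together with probability at least $2/3$. The map $g$ is evaluated by replaying the updates.

At termination, $|\mathbb E[c(Z_a-Q_a)]|\le4\eta$ for every $a$ and $c$. For a given $\lambda$, each of the two partitions in Equation 14 has at most $2d/\varepsilon$ cells, so the errors over its cells total at most $\varepsilon$. Rounding adds at most $\varepsilon$. Therefore $\mathrm{ECE}_\lambda\le2\varepsilon$, and
$$\mathbb E(Z-\lambda)_{A_\lambda(P)}\ge\mathbb E(P-\lambda)_{A_\lambda(P)}-2\varepsilon\ge\mathbb E(P-\lambda)_{A_\lambda(F)}-2\varepsilon\ge\mathbb E(Z-\lambda)_{A_\lambda(F)}-4\varepsilon.$$

**Part (b).** Let $(x,b)$ be an example for the learning problem. Append the negations of its $M$ variables. Every conjunction then has the form $c=\mathbb I[x_j=0\text{ for all }j\in S]$ with $S\subseteq[2M]$.

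Construct an L2D example as follows:

- The label is an independent fair coin, with forecast $(1/2,1/2)$.
- Expert $j\in[2M]$ is correct exactly when $x_j=1$, with forecast $F_j=x_j$.
- Expert 0 is correct with probability $\bar b=(1+b)/2$, with forecast $F_0=3/4$.

Suppose $P=g(F)$ satisfies Equation 5, and write $\delta=4\varepsilon$. Let $p\ge1/2$ be the larger label forecast in $P$, and put $W=\max\{p,P_0\}$. The learner outputs $h=\mathbb I[W>3/4]$, which is a function of $x$.

Fix $S$ and its conjunction $c$. Let $V$ be the maximum of $p$ and the forecasts $P_j$ for $j\in S$. We apply Equation 5 to three sets of available experts. These have fee zero. The others have fee one and are never selected.

*Only $S$ is available.* The original accuracy is $1-\mathbb Ec/2$. When $c=1$ and $V>p$, the new system selects an expert who is wrong. Its accuracy is therefore at most $1-\mathbb Ec/2-\mathbb P(c=1,V>p)/2$. It follows that $\mathbb P(c=1,V>p)\le2\delta$. Since $V-p\le1/2$,
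$$\mathbb E[c(V-p)]\le\delta.$$

*Only $S\cup\{0\}$ is available.* The original accuracy is $\mathbb E[1-c+c\bar b]$. The new system reports $\max\{V,W\}$, which is at most both 1 and $W+V-p$. Its mean report is thus at most $\mathbb E[1-c+cW]+\delta$. By Equation 5, its mean report is also at least the original accuracy minus $2\delta$. Hence
$$\mathbb E[c\bar b]\le\mathbb E[cW]+3\delta.$$

*Only expert 0 is available.* The new system reports $W$. Given $(x,b)$, every available action is correct with probability at most $\bar b$. Since $h$ is a function of the report, calibration gives
$$\mathbb E[hW]\le\mathbb E[h\bar b]+\delta.$$

Finally, $c(W-3/4)\le h(W-3/4)$ pointwise, and $\bar b-3/4=(2b-1)/4$. Therefore
$$\tfrac14\mathbb E[c(2b-1)]\le\mathbb E[c(W-\tfrac34)]+3\delta\le\mathbb E[h(W-\tfrac34)]+3\delta\le\tfrac14\mathbb E[h(2b-1)]+4\delta.$$
By Equation 13, $\mathrm{err}(h)\le\mathrm{err}(c)+16\delta=\mathrm{err}(c)+64\varepsilon$ for every conjunction $c$. ∎

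### C.5 Proof of Corollary 4.4

Empirical risk minimization agnostically learns conjunctions from $O(M/\eta^2)$ samples. Theorem 4.3(a) then gives the sample bound. On the threshold features used there, a conjunction specifies one interval for each of $O(J)$ quantities. Minimization therefore needs to examine only $(1/\varepsilon)^{O(J)}$ candidates, which is polynomial for fixed $J$. Using (F3) instead gives the $\exp(\tilde O(J^{1/3}))$ bound. The last claim follows from Theorem 4.3(b) and (F4). ∎
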